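\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb}
\usepackage{array, adjustbox}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sdp}{\mathrm{sdp}}

\title[Limits of the semidefinite programming bound]{Limits of the
semidefinite programming bound for the kissing number in dimensions 5
and 9 through 23}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{52C17, 90C22}

\begin{document}

\begin{abstract}
The best upper bounds for the kissing number in dimensions 9 through 23
come from the three-point bound of Bachoc and Vallentin, which Machado
and Oliveira, and later Leijenhorst and de Laat, computed with
polynomials of increasing degree. We construct dual solutions that are
feasible for all degrees at once. They show that in each of these
dimensions the three-point bound stays above 79\% of its current value
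and above the size of the best known configuration. In dimension~10 the
bound 553 cannot be lowered below 548, and in dimension~5 the method
cannot exclude 42 spheres. The proof reduces to finitely many explicit
numerical inequalities, which we tabulate.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{kissing number} $\tau_n$ is the largest size of a subset of
the unit sphere $S^{n-1}\subseteq\R^n$ in which distinct points have
inner product at most~$1/2$. The linear programming bound of Delsarte,
Goethals, and Seidel~\cite{DGS} estimates $\tau_n$ through the
distribution of pairs of points. Bachoc and Vallentin~\cite{BV} brought
in triples, and obtained a semidefinite programming bound that depends
on a degree~$d$ and can only improve as $d$ grows. Mittelmann and
Vallentin~\cite{MV} reached $d=14$. Machado and Oliveira~\cite{MO}
reached $d=16$ by symmetry reduction, which gave new bounds for
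$9\le n\le23$. Leijenhorst and de Laat~\cite{LL} reached $d=20$ and
improved those for $11\le n\le23$.

Machado and Oliveira tabulate several degrees as an indication of how
much more could be gained. From the later data, de Laat, Leijenhorst,
and de Muinck Keizer~\cite{LLM} suggest that, for $3\le n\le 24$, no
degree gives a sharp bound unless $n=8$ or~$24$. A computation at one
degree, however, puts no lower bound on the value at the next. For that
one needs a dual solution satisfying infinitely many semidefinite
constraints. To our knowledge, the only lower bounds for all degrees
available so far in these dimensions are the sizes of actual kissing
configurations. The situation is different for two-point bounds:
Arestov and Babenko~\cite{AB} showed that linear programming cannot
prove $\tau_4=24$, and Cohn and Triantafillou~\cite{CT} and
Li~\cite{Li} found dual solutions for the linear programming bound for
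sphere packings.

In this paper we construct dual solutions of the three-point bound for
$n=5$ and $9\le n\le23$; their values are in Table~\ref{tab:main}. For
$9\le n\le 23$ no increase in degree, and no change in the
sum-of-squares formulation, can lower the current bound by more than
21\%, or by more than 15\% if $n\notin\{13,14,15\}$. In none of the
sixteen dimensions can the bound prove that the best known configuration
is optimal. For example, in dimension~16 it is at least 6488 in every
degree, while the Barnes--Wall lattice has kissing number~4320.

Our solutions imitate antipodal spherical designs, but their
intersection numbers need not be integers. Quadrature rules were used in
this way for the linear programming bound by Levenshtein~\cite{Lev}. To
pass from pairs to triples we perturb the classical formula for the
intersection numbers of an association scheme (see Bannai and
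Ito~\cite{BI}). The constraints of low degree are then settled by
algebra and those of high degree by an estimate for Jacobi polynomials.
What remains is a short list of matrices of order at most~3.

\section{The semidefinite programming bound}\label{sec:bound}

Throughout, $n\ge5$ and $h=1/2$. Let $\mu_n$ be the distribution of
$e\cdot x$, where $e\in S^{n-1}$ is fixed and $x\in S^{n-1}$ is uniform.
Let $P_k^n$ be the orthogonal polynomial of degree $k$ for $\mu_n$ with
$P_k^n(1)=1$. Write
\[
c(u,v,t)=\frac{t-uv}{\sqrt{(1-u^2)(1-v^2)}},\qquad
Q_k=\bigl((1-u^2)(1-v^2)\bigr)^{k/2}P_k^{n-1}\bigl(c(u,v,t)\bigr).
\]
Then $Q_k$ is a polynomial in $u,v,t$, of total degree at most $k$ in
$(u,t)$. We need the addition formula~\cite[Chapter~9]{AAR}
\begin{equation}\label{eq:addition}
P_l^n(t)=\sum_{k=0}^l\gamma_{lk}
P_{l-k}^{n+2k}(u)P_{l-k}^{n+2k}(v)Q_k(u,v,t),
\end{equation}
in which $\gamma_{lk}>0$ and $\gamma_{l0}=1$.

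Given $d$, let $Y_k$ be the matrix with entries
$P_i^{n+2k}(u)P_j^{n+2k}(v)Q_k(u,v,t)$ for $0\le i,j\le d-k$, and let
$S_k$ be its average over the permutations of $u,v,t$. Let $\Delta$ be
the set of $(u,v,t)\in[-1,h]^3$ with $1+2uvt-u^2-v^2-t^2\ge0$. In the
form used in~\cite{MO}, the bound of Bachoc and Vallentin says that
$\tau_n$ is at most the objective value of any feasible solution of
\begin{equation}\label{eq:sdp}
\begin{array}{rl}
\min&1+\sum_{k=1}^da_k+b_{11}+F(1,1,1)\\[3pt]
\text{(i)}&\sum_{k=1}^da_kP_k^n(u)+2b_{12}+b_{22}+3F(u,u,1)\le-1
\quad\text{for $u\in[-1,h]$},\\[3pt]
\text{(ii)}&b_{22}+F(u,v,t)\le0\quad\text{for $(u,v,t)\in\Delta$},\\[3pt]
&F=\sum_{k=0}^d\langle S_k,F_k\rangle,\quad F_k\succeq0,\quad
a_k\ge0,\quad (b_{ij})_{i,j=1}^2\succeq0.
\end{array}
\end{equation}
Denote by $\sdp(n)$ the infimum of~\eqref{eq:sdp} over all~$d$. Replacing
(i) and (ii) by sum-of-squares conditions can only shrink the feasible
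region, so all the computations cited above give values at least
$\sdp(n)$. Our main result is the following.

\begin{theorem}\label{thm:main}
For $n=5$ and for $9\le n\le23$ we have $\sdp(n)\ge L_n$, where $L_n$ is
given in Table~\ref{tab:main}.
\end{theorem}

Let $T\subseteq[-1,h]\cup\{1\}$ be a finite set containing~$1$. Consider
a function $\alpha\colon T\to(0,\infty)$ with $\alpha(1)=1$ and a
function $\beta\colon T^3\to\R$ invariant under permutations of its
arguments. For $k\ge0$ let $M_k$ be the matrix indexed by $T$ with
\[
M_k(u,v)=\sum_{t\in T}\beta(u,v,t)Q_k(u,v,t).
\]
We call $(\alpha,\beta)$ a \emph{pseudo-configuration} of \emph{size}
$N=\sum_t\alpha(t)$ if
\begin{enumerate}
\item[(P1)] $\beta(u,v,1)=\alpha(u)\delta_{uv}$ and
$\sum_t\beta(u,v,t)=\alpha(u)\alpha(v)$;
\item[(P2)] $\beta(u,v,t)=0$ whenever $1+2uvt-u^2-v^2-t^2<0$;
\item[(P3)] $\beta\ge0$;
\item[(P4)] $M_k\succeq0$ for all $k\ge1$.
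\end{enumerate}
One should think of $\alpha$ and $\beta$ as counting the pairs and
triples that start at a given point of a code. The next lemma is weak
duality, as in~\cite{BV}.

\begin{lemma}\label{lem:dual}
If there is a pseudo-configuration of size $N$, then $\sdp(n)\ge N$.
\end{lemma}

\begin{proof}
By (P1), $M_0=\alpha\alpha^t\succeq0$. Sum~\eqref{eq:addition} against
$\beta$. The left side becomes $N\sum_t\alpha(t)P_l^n(t)$ and the right
side is nonnegative, so $\sum_{t\ne1}\alpha(t)P_l^n(t)\ge-1$ for
every~$l$.

Now take a feasible solution of~\eqref{eq:sdp}. Since $\beta$ is
symmetric, $\sum\beta S_k=\sum\beta Y_k$. This matrix has the form
$VM_kV^t$, hence $\sum\beta F\ge0$. By (P1) and (P2), the triples outside
$\Delta$ that carry weight are $(1,1,1)$ and the permutations of
$(u,u,1)$ with $u\neq1$. So $\Delta$ has total weight
$N^2-1-3(N-1)=(N-1)(N-2)$. Using (i), (ii), and (P3),
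\begin{align*}
0&\le F(1,1,1)+3\sum_{u\ne1}\alpha(u)F(u,u,1)-(N-1)(N-2)b_{22}\\
&\le F(1,1,1)+\sum_ka_k-(N-1)-2(N-1)b_{12}-(N-1)^2b_{22}.
\end{align*}
As $(b_{ij})\succeq0$, the last two terms add up to at most $b_{11}$.
\end{proof}

\section{Exploiting quadrature rules}\label{sec:construction}

Let $g\ge2$ and let $T=T'\cup\{\pm1\}$, where $T'=-T'\subseteq[-h,h]$ has
$g+1$ elements and contains~$h$. Suppose that $\alpha$ is a positive even
function on $T$ with $\alpha(1)=1$ and
\begin{equation}\label{eq:quadrature}
\sum_{t\in T}\alpha(t)f(t)=N\int f\,d\mu_n
\qquad\text{whenever $\deg f\le2g-1$}.
\end{equation}
Let $p_0,\dots,p_{g+2}$ be the orthonormal polynomials of $\alpha$. Their
zeros lie in $(-1,1)$, so $p_l(1)\neq0$. Put
$w(t)=\prod_{t'\in T'\setminus\{t\}}(t-t')^{-1}$ for $t\in T'$ and
$w(\pm1)=0$. For $\kappa\in\R$ define
\begin{equation}\label{eq:beta}
\beta(u,v,t)=\alpha(u)\alpha(v)\alpha(t)
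\sum_{l=0}^{g+2}\frac{p_l(u)p_l(v)p_l(t)}{p_l(1)}
+\kappa\,w(u)w(v)w(t).
\end{equation}
Since $w(\pm h)\ne0$, we may prescribe, instead of $\kappa$, the number
\[
q=\beta(h,h,-h)/\alpha(h).
\]
For a polynomial $f$ write
\[
Af(u,v)=\int f\bigl(uv+c\sqrt{(1-u^2)(1-v^2)}\bigr)\,d\mu_{n-1}(c).
\]

\begin{lemma}\label{lem:low}
The function $\beta$ is invariant under permuting its arguments and under
changing the signs of two of them. It satisfies {\rm(P1)} and {\rm(P2)},
and
\begin{equation}\label{eq:moments}
\sum_t\beta(u,v,t)f(t)=\alpha(u)\alpha(v)Af(u,v)
\qquad\text{whenever $\deg f<g$}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $M_k=0$ for $1\le k<g$, and $M_g$ is a multiple of $ww^t$;
\item[(b)] if $k\ge1$ and $\varphi$ is a polynomial with
$k+\deg\varphi\le2g-1$, then $(\varphi(u))_{u\in T}$ is in the kernel
of~$M_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The invariance holds because $w$ and each $p_l$ are even or odd. The
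$p_l$ form an orthonormal basis of the functions on $T$, so
$\sum_lp_l(u)p_l(v)=\delta_{uv}/\alpha(u)$. This gives
$\beta(u,v,1)=\alpha(u)\delta_{uv}$, and then
$\beta(u,v,-1)=\alpha(u)\delta_{u,-v}$. So (P2) holds for triples
containing $\pm1$. For triples in $[-h,h]^3$ the Gram matrix is
diagonally dominant, and (P2) holds again.

For $l\le g$, condition~\eqref{eq:quadrature} makes $P_l^n$ orthogonal,
with respect to $\alpha$, to all polynomials of lower degree. Hence
$P_l^n=p_l/p_l(1)$, and the first term of~\eqref{eq:beta}, summed against
$P_l^n(t)$, gives $\alpha(u)\alpha(v)P_l^n(u)P_l^n(v)$. Now
$AQ_k(u,v,\cdot)=0$ for $k\ge1$, so~\eqref{eq:addition} shows that
$P_l^n(u)P_l^n(v)=AP_l^n(u,v)$. Also $\sum_tw(t)f(t)$ is a divided
difference, equal to the coefficient of $t^g$ in $f$ when $\deg f\le g$.
Thus for $\deg f\le g$ the two sides of~\eqref{eq:moments} differ by
$\kappa w(u)w(v)$ times that coefficient. This
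proves~\eqref{eq:moments} and the rest of (P1). It also proves~(a), since
the coefficient of $t^k$ in $Q_k$ is a constant.

For (b), fix $v\in T$ and unit vectors $e,y$ with $e\cdot y=v$. We claim
that
\[
\sum_{u,t}\beta(u,v,t)u^it^j
=N\alpha(v)\int_{S^{n-1}}(e\cdot x)^i(y\cdot x)^j\,dx
\qquad\text{if $i+j\le2g-1$},
\]
where $dx$ is the uniform probability measure. Both sides are symmetric
in $i$ and $j$, so we may assume $j<g$. Sum over $t$
by~\eqref{eq:moments}. The result is $\alpha(u)\alpha(v)$ times a
polynomial in $u$ of degree at most $i+j$, so~\eqref{eq:quadrature} gives
the claim. Consequently $\sum_u\varphi(u)M_k(u,v)$ is a multiple of
$\int\varphi(e\cdot x)Q_k(e\cdot x,v,y\cdot x)\,dx$, which is zero, as
one sees by conditioning on $e\cdot x$.
\end{proof}

For $k\ge1$ the rows $\pm1$ of $M_k$ vanish, and
$M_k(-u,v)=(-1)^kM_k(u,v)$. It is therefore enough to consider the rows
and columns in $T'\cap[0,h]$, leaving out $0$ when $k$ is odd. Put
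$\omega_0=2\alpha(0)$ if $0\in T$, and $\omega_u=\alpha(u)$ for $u>0$.
After a diagonal scaling we find that $M_k\succeq0$ if and only if
$G_k\succeq0$, where $G_k$ is the matrix on these indices with
\begin{equation}\label{eq:G}
G_k(u,v)=\frac1{\sqrt{\omega_u\omega_v}}
\sum_{t\in T}\beta(u,v,t)P_k^{n-1}\bigl(c(u,v,t)\bigr).
\end{equation}

Our main case is $g=4$ and $T'=\{0,\pm r,\pm h\}$, with $0<r\le1/4$.
Write $z=4r^2$ and
\[
W=12(16-n)+z(n+4)(n-10),\qquad X=\frac{12-z(n+4)}{W(1-z)}.
\]
Solving the equations~\eqref{eq:quadrature} for $1,t^2,t^4,t^6$ gives
\begin{equation}\label{eq:alpha}
\begin{gathered}
N=\frac{6(4-z)n(n+2)(n+4)}{W},\\
\alpha(h)=16(n-1)(4-z)X,\qquad
\alpha(r)=\frac{48(n-1)(n-8)}{Wz(1-z)},\\
\alpha(0)=\frac{6(4-z)(n-1)\bigl(z(n+4)(n-2)-4(n-8)\bigr)}{Wz}.
\end{gathered}
\end{equation}
For $z=1/4$ and $n=16$, $23$, $24$ we get $N=4320$, $93150$, $196560$,
the familiar lattice kissing numbers. The idea is to increase $N$ by
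decreasing~$z$. Set
\begin{gather*}
Y=(n-10)(1-4z),\qquad Z=\frac{9(26-n)}{n+1},\\
q_-=\frac{(4-z)\bigl(X(Z-Y)-2\bigr)}{2(1-z)},\qquad
q_+=\frac{(4-z)(1-XY)}{5(1-z)}.
\end{gather*}

\begin{lemma}\label{lem:window}
Suppose that the weights in~\eqref{eq:alpha} are positive and that
$q_-\le q\le q_+$. Then $G_1,\dots,G_5\succeq0$. If the submatrix of
$G_6$ indexed by $\{r,h\}$ is positive semidefinite, then so is~$G_6$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:low}(b), with $\varphi(u)=u$ and $\varphi(u)=1$
respectively, each of $G_5$ and $G_6$ has a kernel vector with positive
entries. This proves the statement on~$G_6$. Together with
Lemma~\ref{lem:low}(a), it reduces the rest to showing that $G_4(h,h)$
and $G_5(h,h)$ are nonnegative.

Let $\sigma=\frac32c(h,h,t)=2t-\frac12$ and
\[
\delta_j=\sum_t\frac{\beta(h,h,t)}{\alpha(h)}\sigma^j
-\alpha(h)\int(3c/2)^j\,d\mu_{n-1}(c).
\]
By~\eqref{eq:moments}, $\delta_j=0$ for $j\le3$. So $G_4(h,h)$ and
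$G_5(h,h)$ are positive multiples of $\delta_4$ and $\delta_5$. The
polynomial
\[
f=(\sigma^2-\tfrac14)\bigl((\sigma+\tfrac12)^2-z\bigr)
=\sigma^4+\sigma^3-z\sigma^2-\tfrac14\sigma-\tfrac1{16}(1-4z)
\]
vanishes at $t=0,\pm r,h$. It equals $2(4-z)$ at $t=1$ and $2(1-z)$ at
$t=-h$, and $\beta(h,h,-1)=0$. The second and fourth moments of
$\mu_{n-1}$ are $1/(n-1)$ and $3/(n^2-1)$. With $\sigma=3c/2$, the
integrals of $f$ and $\sigma f$ are therefore $(Z-Y)/(16(n-1))$ and
$Z/(16(n-1))$. Hence
\begin{align*}
\delta_4&=2(4-z)+2(1-z)q-(4-z)X(Z-Y),\\
\delta_4+\delta_5&=3(4-z)-3(1-z)q-(4-z)XZ,
\end{align*}
that is, $\delta_4=2(1-z)(q-q_-)$ and $\delta_5=5(1-z)(q_+-q)$.
\end{proof}

All large $k$ can be handled by a single inequality. Define the
decreasing sequence
\[
C_k=\prod_{j=1}^{k/2}\frac{2j-1}{2j+n-4}\quad\text{for even $k$},\qquad
C_k=\sqrt{C_{k-1}C_{k+1}}\quad\text{for odd $k$}.
\]
For $u,v\in T'\cap[0,h]$ let
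\[
E(u,v)=\frac1{\sqrt{\omega_u\omega_v}}
\sum_{t\,:\,|c(u,v,t)|<1}\beta(u,v,t)\bigl(1-c(u,v,t)^2\bigr)^{-(n-2)/4}.
\]
Let $D$ be the diagonal matrix with entry $1-q$ at $h$ and $1$ elsewhere,
and let $\|\cdot\|$ be the Frobenius norm.

\begin{theorem}\label{thm:tail}
Suppose that $T'\subseteq\{0,\pm r,\pm h\}$ with $0<r\le1/4$, that
$\beta\ge0$, and that $q<1$. If $K\ge3(n-3)/4$ is an integer with
\[
\eta=C_K\,\|D^{-1/2}ED^{-1/2}\|\le1,
\]
then $G_k\succeq0$ for all $k\ge K$.
\end{theorem}

\section{A proof of Theorem~\ref{thm:tail}}

We first show that
\begin{equation}\label{eq:envelope}
|P_k^{n-1}(c)|\le C_k(1-c^2)^{-(n-2)/4}
\qquad\text{if $c^2\le3/5$ and $k\ge3(n-3)/4$}.
\end{equation}
The argument is of Sonin's type; see Szeg\H{o}~\cite[Chapter~VII]{Sz}. By
parity we may take $c=\cos\theta$ with $0<\theta\le\pi/2$. Let
$\lambda=(n-3)/2\ge1$ and
$y(\theta)=(\sin\theta)^\lambda P_k^{n-1}(\cos\theta)$.
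Then~\cite[\S4.7]{Sz}
\[
y''+\Phi y=0,\qquad \Phi=\Phi_0-\lambda(\lambda-1)\cot^2\theta,\qquad
\Phi_0=k(k+2\lambda)+\lambda.
\]
The function $\Phi y^2+(y')^2$ has derivative $\Phi'y^2\ge0$ on
$(0,\pi/2]$, so it is largest at $\pi/2$. For even $k$ its value there is
$\Phi_0P_k^{n-1}(0)^2=\Phi_0C_k^2$. For odd $k$ we have
$(P_k^{n-1})'(0)=kP_{k-1}^{n-1}(0)$, and the value is
$k^2C_{k-1}^2=k(k+2\lambda)C_k^2$. In both cases
$\Phi y^2\le\Phi_0C_k^2$.

Since $k\ge3\lambda/2$, we have $\Phi_0\ge5\lambda(\lambda-1)$, and so
\[
\frac{\Phi}{\Phi_0}\ge\frac{1-6c^2/5}{1-c^2}\ge(1-c^2)^{1/2}.
\]
The last step uses $(1-x)^{3/2}\le1-6x/5$, which holds at $x=0$ and
$x=3/5$, and between them by convexity. This proves~\eqref{eq:envelope}.

Now split the sum in~\eqref{eq:G}. The terms with $|c|=1$ come from
$(u,u,1)$, $(0,0,-1)$, and $(h,h,-h)$. They form a diagonal matrix with
entry $1+(-1)^kq$ at $h$ and $1$ elsewhere, which is at least $D$ on the
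index set of~$G_k$. Every other term with nonzero weight has
$c^2\le5/9$; the extreme case is $(h,r,-h)$ with $r=1/4$. For $k\ge K$,
by~\eqref{eq:envelope}, these terms form a matrix $R$ with
$|R(u,v)|\le C_KE(u,v)$. So $D^{-1/2}RD^{-1/2}$ has spectral norm at most
$\eta\le1$, and $G_k\succeq D+R\succeq0$. \qed

\section{Results}\label{sec:results}

We apply the construction of \S\ref{sec:construction} with the following
data.
\begin{itemize}
\item For $10\le n\le23$ take $g=4$, the weights~\eqref{eq:alpha}, and
the values of $z$ and $q$ in Table~\ref{tab:main}.
\item For $n=9$ take $g=3$ and $T'=\{\pm r,\pm h\}$ with $z=4r^2=1/20$,
together with $\alpha(r)=17920/171$, $\alpha(h)=58144/855$, and $q=1/2$.
Here $N=347.6$.
\item For $n=5$ take $g=2$ and $T'=\{0,\pm h\}$, together with
$\alpha(0)=72/5$, $\alpha(h)=64/5$, and $q=1$. Here $N=42$.
\end{itemize}
In the last two cases~\eqref{eq:quadrature} holds up to degree~5, as one
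checks on $t^2$ and~$t^4$. In every case the weights $\alpha$ are
positive and $L_n=\lfloor N\rfloor$.

\begin{table}[ht]
\begin{adjustbox}{center}
{\footnotesize
\begin{tabular}{rrrrrr|llrrrl}
$n$&\textsl{l.b.}&$L_n$&\textsl{u.b.}&\textsl{u.b.~\cite{MO}}&\%&
$z$&$q$&$q_-$&$q_+$&$K$&$\eta<$\\\hline
5&40&\textbf{42}&44&44&95&&1\\
9&306&\textbf{347}&363&363&95&0.05&0.5&&&15&0.85\\
10&510&\textbf{548}&553&553&99&0.08&0.3284&0.320&0.852&13&0.95\\
11&604&\textbf{816}&868&869&94&0.1&0.062&0.044&0.768&13&0.80\\
12&841&\textbf{1165}&1355&1356&85&0.16&0&$-0.233$&0.775&12&0.90\\
13&1154&\textbf{1693}&2064&2066&82&0.175&0&$-0.427$&0.724&12&0.85\\
14&1932&\textbf{2528}&3174&3177&79&0.175&0&$-0.560$&0.601&12&0.90\\
15&2564&\textbf{3955}&4853&4858&81&0.17&0&$-0.642$&0.369&13&0.70\\
16&4320&\textbf{6488}&7320&7332&88&0.17&0&$-0.660$&0.023&13&0.80\\
17&5730&\textbf{9552}&10978&11014&87&0.192&0&$-0.594$&0.012&13&0.85\\
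18&7654&\textbf{14292}&16406&16469&87&0.208&0&$-0.435$&0.0007&13&0.95\\
19&11948&\textbf{21721}&24417&24575&88&0.2202&0&$-0.174$&0.004&14&0.70\\
20&19448&\textbf{32097}&36195&36402&88&0.231&$q_-$&0.108&0.140&14&0.80\\
21&29768&\textbf{46473}&53524&53878&86&0.2395&$q_-$&0.335&0.373&14&0.85\\
22&49896&\textbf{69660}&80810&81376&86&0.245&$q_-$&0.561&0.594&15&0.70\\
23&93150&\textbf{109604}&122351&123328&89&0.2484&$q_-$&0.752&0.815&15&0.85
\end{tabular}}
\end{adjustbox}
\medskip
\caption{Left: the lower bound $L_n$ for $\sdp(n)$. The columns l.b.\ and
u.b.\ are the best known bounds for $\tau_n$, as listed by Cohn and
Li~\cite{CL}; the upper bounds come from~\cite{MV,MO,LL}. The percentage
is $L_n$ over u.b., rounded down. Right: the parameters of the
construction. The values of $z$ and $q$ are exact.}
\label{tab:main}
\end{table}

The number $L_n$ is a lower bound for the method and not for $\tau_n$.
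For $11\le n\le22$ it exceeds the best known configuration by more than
30\%. Since $\tau_n$ is unknown in these dimensions,
Theorem~\ref{thm:main} does not prove the suggestion of~\cite{LLM} that
$\sdp(n)>\tau_n$. It proves this inequality in each of the sixteen
dimensions in which $\tau_n<L_n$, and in particular wherever the known
configuration is optimal.

We do not claim that our solutions are optimal, and we do not treat
$n=3$, $4$, $6$, $7$. In the last three of these a different construction
would be needed. Indeed, if $\alpha$ is even, then the Delsarte
inequalities applied to $t^2(t^2-1/4)$ give $N\le6n(n+2)/(10-n)$, which
is $24$, $72$, and $126$, respectively.

\section{Verification of results}\label{sec:verify}

To finish the proof of Theorem~\ref{thm:main} it remains, by
Lemmas~\ref{lem:dual} and~\ref{lem:low}, to check (P3) and (P4) for the
data of \S\ref{sec:results}.

There is no need to compute the polynomials $p_l$. With
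$\rho=(1-u^2)(1-v^2)/(n-1)$, equation~\eqref{eq:moments} says that
\begin{equation}\label{eq:solve}
\sum_{t\in T}\frac{\beta(u,v,t)}{\alpha(u)\alpha(v)}\,t^j
=1,\quad uv,\quad u^2v^2+\rho,\quad u^3v^3+3uv\rho
\end{equation}
for $j=0,1,2,3$, respectively, as long as $j<g$. Go through the pairs
$(u,v)=(h,h)$, $(h,r)$, $(r,r)$, $(h,0)$, $(r,0)$, $(0,0)$ in this order,
omitting those that do not occur. At each step, at most $g$ of the values
$\beta(u,v,t)$ are left undetermined by $q$, by (P1), and by the
symmetries of~$\beta$. They are the solution of the Vandermonde
system~\eqref{eq:solve}.

\subsection*{Dimension 5}
Here we obtain
\[
\beta(h,h,h)=\beta(h,h,0)=\tfrac{27}5\alpha(h),\quad
\beta(h,0,0)=\tfrac{18}5\alpha(h),\quad\beta(0,0,0)=6\alpha(0),
\]
and $\beta(h,h,-h)=\alpha(h)$, so (P3) holds. We have
$P_k^4=U_k/(k+1)$, where $U_k$ is the Chebyshev polynomial of the second
kind. For odd $k$ the terms of~\eqref{eq:G} cancel in pairs, so $G_k=0$.
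For even $k$ the entries $(0,0)$, $(0,h)$, $(h,h)$ of $(k+1)G_k$ are
\[
k+1+\tfrac{16}5U_k(\tfrac12)+3U_k(0),\quad
\tfrac{36}5U_k(\tfrac1{\sqrt3})+\tfrac{12}5U_k(0),\quad
2(k+1)+\tfrac{54}5U_k(\tfrac13).
\]
They vanish for $k=2$. For $k=4,6,8,10$ they are
\[
(\tfrac{24}5,-\tfrac{32}5,\tfrac{128}{15}),\quad
(\tfrac{36}5,\tfrac{16}{15},\tfrac{3008}{135}),\quad
(12,\tfrac{80}9,\tfrac{1600}{243}),\quad
(\tfrac{24}5,-\tfrac{1376}{135},\tfrac{344192}{10935}).
\]
The first and third of these matrices have determinant zero, and the
other two have positive determinant. Now let $k\ge12$. The first entry is
$96/5$ for $k=12$ and at least $k+1-31/5\ge8.8$ for $k\ge14$. From
$|U_k(c)|\le(1-c^2)^{-1/2}$, the second entry has absolute value below
$11.25$ and the third is above $14.5$. Since $8.8\cdot14.5>11.25^2$,
condition (P4) holds.

\subsection*{Dimensions 9 through 23}
Up to symmetry, $\beta$ takes at most fourteen values on $(T')^3$. One of
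them is $q\alpha(h)\ge0$. The others are in Table~\ref{tab:beta} and are
positive, which gives (P3).

\begin{table}[ht]
\begin{adjustbox}{center}
{\scriptsize
\begin{tabular}{r|rrrrrrrrrrrrr}
$n$&$hhh$&$hhr$&$hh0$&$hh\bar r$&$hrr$&$hr0$&$hr\bar r$&$rrr$&$rr0$&
$rr\bar r$&$h00$&$r00$&$000$\\\hline
9&29.8&24.4&&12.3&33.1&&34.9&33.8&&25.8\\
10&38.2&35.7&4.9&12.6&51.3&12.1&51.3&54.8&10.0&38.9&1.2&1.5&12.4\\
11&45.7&50.9&6.5&14.2&94.3&20.5&80.2&88.3&17.8&73.7&3.0&2.8&17.5\\
12&50.7&55.5&27.2&8.6&94.2&74.1&63.5&73.6&88.5&56.6&83.7&37.7&122.7\\
13&59.8&74.2&35.6&8.2&155.6&114.8&91.2&114.1&141.7&87.9&144.8&69.9&188.3\\
14&74.7&104.7&43.5&9.3&272.8&175.3&146.4&201.5&210.6&157.5&205.2&106.1&258.0\\
15&99.8&155.4&53.9&11.9&492.7&275.6&248.7&372.1&315.9&293.7&281.5&158.8&346.0\\
16&139.8&237.3&73.6&15.1&865.6&479.2&403.9&671.8&506.8&525.4&445.0&313.4&471.7\\
17&166.5&304.4&107.7&12.9&1147&842.0&439.5&908.5&834.3&660.0&973.5&840.9&861.7\\
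18&203.0&402.9&148.3&11.6&1628&1365&521.3&1290&1346&872.2&1872&1674&1625\\
19&252.6&544.9&201.3&10.7&2401&2169&651.2&1890&2161&1191&3406&3064&2952\\
20&304.9&715.4&262.6&8.8&3469&3288&799.0&2697&3337&1579&5846&5247&5067\\
21&361.7&921.6&332.0&6.2&4952&4830&978.4&3800&4992&2071&9526&8525&8251\\
22&448.7&1235&429.8&3.9&7374&7299&1270&5593&7658&2865&15596&13938&13501\\
23&589.2&1743&580.5&1.9&11569&11538&1758&8679&12259&4210&26312&23500&22768
\end{tabular}}
\end{adjustbox}
\medskip
\caption{The column $uvt$ gives $\beta(u,v,t)/\alpha(u)$, with
$\bar r=-r$.}
\label{tab:beta}
\end{table}

For (P4) there are three ranges of $k$.

\smallskip
\emph{The range $k\le5$.} For $n\ge10$, Table~\ref{tab:main} shows that
$q_-\le q\le q_+$, so Lemma~\ref{lem:window} applies. For $n=9$,
Lemma~\ref{lem:low} shows that $G_1=G_2=0$ and that $G_3$ and $G_4$ have
rank at most one. Their entries at $(h,h)$ are $0.100$ and $0.022$, so
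both are positive semidefinite. The matrix $G_5$ has diagonal entries
$1.308$ and $0.656$ and off-diagonal entry $-0.753$, so it is positive
definite.

\smallskip
\emph{The range $6\le k<K$.} These matrices are listed in
Tables~\ref{tab:low}--\ref{tab:even}. Three numbers stand for the entries
$rr,rh,hh$, and six numbers for the entries $00,0r,0h,rr,rh,hh$. For
$k=6$ the submatrix on $\{r,h\}$ suffices, by Lemma~\ref{lem:window}.

Each entry is a sum~\eqref{eq:G} with at most seven nonzero terms. For
instance, let $n=16$ and $k=7$, so that
$P_7^{15}(c)=(115c^7-96.6c^5+21c^3-c)/38.4$. For $u=v=h$ the weights
$\beta/\alpha(h)$ are $1$, $139.833$, $237.311$, $73.592$, $15.139$, at
$c=1$, $1/3$, $-0.058460$, $-1/3$, $-0.608207$. This gives
$G_7(h,h)=1.658$.

Every tabulated number is within one unit in its last place of the true
value. In the units of the tables, the error in each matrix thus has
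spectral norm at most~3. Each listed matrix remains positive definite
after 3 is subtracted from its diagonal, as its leading principal minors
show. The closest cases are $G_6$ for $n=20$ and $n=22$, where
$678\cdot898>778^2$ and $468\cdot861>632^2$. Hence $G_k\succeq0$ in this
range.

\smallskip
\emph{The range $k\ge K$.} Table~\ref{tab:main} gives $K\ge3(n-3)/4$ and
$\eta<1$, so Theorem~\ref{thm:tail} applies. For example, when $n=16$ the
six entries of $E$ are about $1074$, $1724$, $865$, $2791$, $1366$,
$638$, and $D$ is the identity. So $\|E\|<4560$, while
$C_{13}<1.73\cdot10^{-4}$.

\smallskip
This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
The tables were computed by direct decimal arithmetic, without a solver
or an interval-arithmetic package. About seven significant digits were
carried for $\beta$ and $G_k$, and three or four for~$\eta$. The rank and
kernel conditions of Lemma~\ref{lem:low} and the formulas for $\delta_4$
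and $\delta_5$ were used as checks. Any entry can be recomputed from the
exact values of $n$, $z$, and $q$ by means of~\eqref{eq:solve}
and~\eqref{eq:G}.

\begin{table}[ht]
{\footnotesize
\begin{tabular}{r|l|l|l}
$n$&$k=6$&$k=7$&$k=8$\\\hline
9&$445,-859,2418$&$954,782,691$&$1916,481,1148$\\
10&$251,-540,1933$&$996,695,1024$&$1086,264,111,1786,188,1151$\\
11&$185,-333,1382$&$1171,416,1412$&$1087,212,12,1598,63,997$\\
12&$117,-58,1289$&$1362,173,1379$&$1431,90,14,1438,106,927$\\
13&$46,-32,1238$&$1412,-37,1370$&$1429,-27,-50,1344,150,961$\\
14&$29,-71,1180$&$1363,-248,1419$&$1378,-129,-138,1210,190,997$\\
15&$40,-145,1123$&$1240,-515,1527$&$1305,-248,-252,1011,236,1031$\\
16&$167,-281,1075$&$1015,-810,1658$&$1130,-356,-406,724,308,1072$\\
17&$479,-461,1063$&$776,-695,1525$&$904,-352,-449,642,343,1140$\\
18&$639,-610,1016$&$544,-606,1421$&$780,-433,-439,619,312,1222$\\
19&$707,-733,929$&$312,-527,1332$&$672,-542,-391,626,225,1321$\\
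20&$681,-778,901$&$163,-401,1115$&$597,-610,-269,690,58,1535$\\
21&$592,-735,930$&$106,-260,788$&$553,-618,-91,773,-174,1868$\\
22&$471,-632,864$&$62,-152,497$&$497,-610,124,827,-471,2227$\\
23&$302,-419,610$&$43,-65,267$&$429,-567,426,859,-890,2606$
\end{tabular}}
\medskip
\caption{The matrices $1000\,G_k$ for $k=6,7,8$.}
\label{tab:low}
\end{table}

\begin{table}[ht]
{\footnotesize
\begin{tabular}{r|l|l|l}
$n$&$k=9$&$k=11$&$k=13$\\\hline
9&$95,-20,13$&$101,-24,84$&$106,25,31$\\
10&$93,4,22$&$97,-36,100$&\\
11&$93,28,47$&$90,-41,121$&\\
12&$91,25,75$&$89,-20,110$&\\
13&$97,28,80$&$85,-15,107$&\\
14&$109,35,81$&$79,-15,106$&\\
15&$127,46,79$&$71,-17,107$&\\
16&$150,56,76$&$61,-17,107$&\\
17&$159,38,85$&$68,-7,105$&\\
18&$164,26,90$&$78,-2,103$&\\
19&$164,17,94$&$91,1,103$&$81,-2,98$\\
20&$153,9,86$&$109,2,91$&$71,-1,88$\\
21&$133,4,65$&$129,1,68$&$60,-1,66$\\
22&$107,1,43$&$154,1,45$&$49,0,44$\\
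23&$69,0,25$&$188,0,25$&$32,0,25$
\end{tabular}}
\medskip
\caption{The matrices $100\,G_k$ for odd $k$ with $9\le k<K$.}
\label{tab:odd}
\end{table}

\begin{table}[ht]
\begin{adjustbox}{center}
{\footnotesize
\begin{tabular}{r|l|l|l}
$n$&$k=10$&$k=12$&$k=14$\\\hline
9&$52,0,159$&$98,-14,148$&$124,10,152$\\
10&$96,-9,9,78,4,138$&$100,-6,-12,82,-6,130$&\\
11&$97,-1,13,101,2,109$&$99,-10,-12,70,0,105$&\\
12&$87,13,17,101,-12,97$&&\\
13&$91,20,16,107,-13,94$&&\\
14&$97,27,17,116,-13,92$&&\\
15&$103,35,20,131,-12,90$&$92,-23,-4,80,-2,110$&\\
16&$115,45,23,147,-12,87$&$88,-25,-3,76,-4,111$&\\
17&$126,43,17,137,-5,82$&$86,-18,3,87,-11,112$&\\
18&$131,41,9,129,5,78$&$88,-11,9,94,-17,113$&\\
19&$133,38,-1,122,17,74$&$93,-2,15,98,-23,113$&\\
20&$130,29,-14,114,31,82$&$100,10,21,101,-28,124$&\\
21&$123,15,-27,108,44,103$&$111,23,26,102,-31,146$&\\
22&$113,-4,-42,104,60,123$&$123,39,31,102,-35,168$&$73,-34,-14,99,14,153$\\
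23&$97,-32,-63,102,82,137$&$142,62,39,102,-42,188$&$63,-44,-16,100,16,172$
\end{tabular}}
\end{adjustbox}
\medskip
\caption{The matrices $100\,G_k$ for even $k$ with $10\le k<K$.}
\label{tab:even}
\end{table}

\clearpage
\begin{thebibliography}{99}

\bibitem{AAR} G.E. Andrews, R. Askey, and R. Roy, \emph{Special
Functions}, Cambridge University Press, 1999.

\bibitem{AB} V.V. Arestov and A.G. Babenko, On Delsarte scheme of
estimating the contact numbers, \emph{Proc. Steklov Inst. Math.} 219
(1997) 36--65.

\bibitem{BV} C. Bachoc and F. Vallentin, New upper bounds for kissing
numbers from semidefinite programming, \emph{J. Amer. Math. Soc.} 21
(2008) 909--924.

\bibitem{BI} E. Bannai and T. Ito, \emph{Algebraic Combinatorics I:
Association Schemes}, Benjamin/Cummings, 1984.

\bibitem{CL} H. Cohn and A. Li, Improved kissing numbers in seventeen
through twenty-one dimensions, arXiv:2411.04916 (2026 revision).

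\bibitem{CT} H. Cohn and N. Triantafillou, Dual linear programming bounds
for sphere packing via modular forms, \emph{Math. Comp.} 91 (2022)
491--508.

\bibitem{DGS} P. Delsarte, J.M. Goethals, and J.J. Seidel, Spherical
codes and designs, \emph{Geom. Dedicata} 6 (1977) 363--388.

\bibitem{LLM} D. de Laat, N. Leijenhorst, and W. de Muinck Keizer,
Optimality and uniqueness of the $D_4$ root system, arXiv:2404.18794.

\bibitem{LL} N. Leijenhorst and D. de Laat, Solving clustered low-rank
semidefinite programs arising from polynomial optimization,
arXiv:2202.12077.

\bibitem{Lev} V.I. Levenshtein, Designs as maximum codes in polynomial
metric spaces, \emph{Acta Appl. Math.} 29 (1992) 1--82.

\bibitem{Li} R. Li, Dual linear programming bounds for sphere packing via
discrete reductions, arXiv:2206.09876.

\bibitem{MO} F.C. Machado and F.M. de Oliveira Filho, Improving the
semidefinite programming bound for the kissing number by exploiting
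polynomial symmetry, arXiv:1609.05167.

\bibitem{MV} H.D. Mittelmann and F. Vallentin, High-accuracy semidefinite
programming bounds for kissing numbers, \emph{Experiment. Math.} 19
(2010) 175--179.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, fourth edition,
American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
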